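\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Hybrid Subspace
Levenberg--Marquardt Algorithm by Block-Diagonal Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid subspace Levenberg--Marquardt (HSLM) algorithm of Hoang and Lewis
treats nonlinear least-squares problems by taking damped Gauss--Newton steps in
subspaces that change with the iteration. Its authors proved global convergence
to stationarity, together with local linear and superlinear convergence. We
prove both theorems more simply and under weaker hypotheses. The main
observation is that the reduced step exactly solves a block-diagonal system in
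the full space. Under the local assumptions, the matrix of this system tends to
the Hessian at the solution, and superlinear convergence follows by inverting
it. No bound on the step, estimate of the Newton residual, or error recursion is
needed. The same system gives an explicit linear rate when the approximation
errors do not vanish. The global theorem follows from a summation and one use of
the mean value theorem. None of the proofs requires a Lipschitz condition.
\end{abstract}

\section{Introduction}

Each iteration of the Levenberg--Marquardt (LM) method
\cite{Levenberg,Marquardt} solves a linear system with as many unknowns as the
model has parameters. Subspace variants lower this cost by searching in only a
few directions. The HSLM algorithm of Hoang and Lewis \cite{HL} enlarges its
subspace until it holds a prescribed fraction of the gradient, computes a damped
step there, and applies Armijo backtracking \cite{Armijo}. Its theory consists
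of a global result, $\liminf_k\|\nabla F(x_k)\|=0$ \cite[Theorem~1]{HL}, and a
local result on linear and superlinear rates \cite[Theorem~2]{HL}.

Both proofs in \cite{HL} follow established routes. The global proof derives a
quadratic upper bound on the objective and from it a uniform lower bound on the
step length, as is usual for line-search methods \cite{NW}. The local proof
regards HSLM as an inexact Newton method in the sense of \cite{DES}. It bounds
the step by the gradient, bounds the Newton residual by four terms, estimates an
integral Taylor remainder, and combines these into an error recursion. AliAhmad
and Shukla \cite{AS} have since adapted the framework of \cite{HL} to subspaces
spanned by eigenvectors. Randomized subspace methods for least squares are
analyzed under different hypotheses in \cite{CFS,BMM}.

The obstacle to a direct local proof is that the reduced matrices need not
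converge. They act on varying subspaces and may even differ in size. The
familiar argument for Newton-like methods, in which the system matrices tend to
the Hessian and their inverses therefore tend to its inverse, does not apply to
them.

In this note we remove the obstacle by completing the reduced matrix to a
block-diagonal $n\times n$ matrix. The added block is the compression of the
Gauss--Newton matrix to the orthogonal complement of the subspace. It has no
effect on the step, but it makes the sequence of matrices converge. The local
theorem then takes a few lines. We also prove the global theorem without the
quadratic upper bound and without a lower bound on the step length.

The ingredients have earlier sources. Deleting the off-diagonal blocks to make a
nearly invariant subspace invariant is a standard device in Rayleigh--Ritz
theory \cite[Chapter~11]{Parlett}, and block-diagonal extensions of a reduced
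Hessian occur in quasi-Newton methods \cite{GL}. Superlinear convergence for
convergent system matrices is the easy case of the Dennis--Mor\'e theory
\cite{DM}, and C\u{a}tina\c{s} \cite{Catinas} showed in general that the inexact
and quasi-Newton viewpoints are equivalent. Our contribution is the choice of a
system matrix for HSLM whose convergence can be read directly from the
hypotheses. The global proof joins two known arguments: applying the mean value
theorem to the last rejected trial \cite[Proposition~1.2.1]{Bertsekas}, and
deducing finite path length from gradients bounded away from zero, as in
\cite{Kiwiel}. We claim no novelty for either. These references are given for
credit; the proofs below use only calculus and linear algebra.

\section{Background and notation}

Let $r:\R^n\to\R^m$ be differentiable with Jacobian $J$, and put
\[
F(x)=\tfrac12\|r(x)\|^2,\qquad
g(x)=\nabla F(x)=J(x)^\top r(x),\qquad
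H(x)=J(x)^\top J(x).
\]
We use the Euclidean norm for vectors and the spectral norm for matrices. The
values of $J,g,H$ at the iterate $x_k$ are written $J_k,g_k,H_k$. Where $F$ is
twice differentiable, let
\[
S(x)=\nabla^2F(x)-H(x),\qquad S_k=S(x_k).
\]
If $r$ is twice differentiable, then $S=\sum_i r_i\nabla^2r_i$.

\section{Hybrid Subspace Levenberg--Marquardt Algorithm}

We recall the parts of the algorithm of \cite{HL} on which convergence depends.
The iteration stops if $g_k=0$, so below $g_k\ne0$.

\subsection{Subspace construction and adequacy monitor}

At iteration $k$ the algorithm builds a matrix $V_k\in\R^{n\times p_k}$ with
orthonormal columns from gradient, memory, Krylov and random directions. The
origin of the columns plays no role here. Set
\[
P_k=V_kV_k^\top,\qquad Q_k=I-P_k .
\]
The monitor adds columns until $\|P_kg_k\|^2/\|g_k\|^2$ reaches a threshold
$\eta_{\min}\in(0,1]$.

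\subsection{Reduced LM system}

Let $Z_k$ be a $p_k\times p_k$ orthogonal matrix of right singular vectors of
$J_kV_k$, and let $W_k=V_kZ_k$. Then
\[
W_k^\top W_k=I,\qquad W_kW_k^\top=P_k,\qquad
W_k^\top H_kW_k=\operatorname{diag}(\sigma_{k,i}^2).
\]
For a damping parameter $\mu_k>0$ and a fixed $\delta>0$, define the positive
definite matrices
\[
R_k=\mu_k\operatorname{diag}\bigl(\max\{\sigma_{k,i}^2,\delta\}\bigr),\qquad
B_k=W_k^\top H_kW_k+R_k .
\]
Note that $\|R_k\|\le\mu_k\max\{\|H_k\|,\delta\}$. The search direction $s_k$ is
given by
\begin{equation}\label{eq:step}
B_ky_k=-W_k^\top g_k,\qquad s_k=W_ky_k .
\end{equation}

\subsection{Step acceptance and damping updates}

Fix $\alpha,\beta\in(0,1)$ and write $\Delta_k=-g_k^\top s_k$. The next iterate
is $x_{k+1}=x_k+t_ks_k$, where $t_k$ is the first number $t$ in
$1,\beta,\beta^2,\dots$ with
\begin{equation}\label{eq:armijo}
F(x_k+ts_k)-F(x_k)\le-\alpha t\Delta_k .
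\end{equation}
A gain-ratio test then selects $\mu_{k+1}$. Our proofs do not depend on the form
of that test.

\section{Convergence analysis}

Our assumptions are numbered as in \cite{HL}, and each is the same as, or weaker
than, its counterpart there. Theorems~\ref{thm:global} and~\ref{thm:local} thus
contain the two theorems of that paper. The two subsections are independent of
each other.

\subsection{Global Convergence}

The first two assumptions concern the objective on the closed set
$\mathcal L=\{x:F(x)\le F(x_0)\}$. The first holds automatically because
$F\ge0$. In place of the second, \cite{HL} requires $g$ to be Lipschitz on a
neighborhood of $\mathcal L$.

\begin{assumption}[Lower bound]\label{a1}
$\inf_{\mathcal L}F>-\infty$.
\end{assumption}

\begin{assumption}[Continuous gradient]\label{a2}
The map $g:\R^n\to\R^n$ is continuous at each point of $\mathcal L$.
\end{assumption}

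The next two concern the subspaces and the reduced matrices, and are unchanged.

\begin{assumption}[Adequacy]\label{a3}
$\|P_kg_k\|^2\ge\eta_{\min}\|g_k\|^2$ for every $k$.
\end{assumption}

\begin{assumption}[Spectral bounds]\label{a4}
For some constants $m_B,M_B>0$, we have $m_BI\preceq B_k\preceq M_BI$ for every
$k$.
\end{assumption}

If the gradients stayed away from zero, the iterates would converge while the
line search kept rejecting trials. This is incompatible with continuity of the
gradient at the limit.

\begin{theorem}[Global convergence to stationarity]\label{thm:global}
Let Assumptions~\ref{a1}--\ref{a4} hold. Then every line search is finite, and
$\liminf_k\|g_k\|=0$ unless the algorithm stops at a stationary point.
\end{theorem}

\begin{proof}
By \eqref{eq:step},
$\Delta_k=y_k^\top B_ky_k=(W_k^\top g_k)^\top B_k^{-1}(W_k^\top g_k)$. Hence
\begin{equation}\label{eq:descent}
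\Delta_k\ge m_B\|s_k\|^2
\qquad\text{and}\qquad
\Delta_k\ge\frac{\eta_{\min}}{M_B}\|g_k\|^2>0 .
\end{equation}
The left side of \eqref{eq:armijo} is $-t\Delta_k+o(t)$ as $t\to0$, so the line
search is finite.

Suppose that the run is infinite and $\liminf_k\|g_k\|>0$. The second inequality
in \eqref{eq:descent} and the geometric mean of the two give a constant $c>0$
with $\Delta_k\ge c\max\{1,\|s_k\|\}$ for all $k$. Summing \eqref{eq:armijo}
over the accepted steps, we get
\[
\alpha c\sum_k\max\{t_k,\|x_{k+1}-x_k\|\}
\le F(x_0)-\inf_{\mathcal L}F<\infty .
\]
So $t_k\to0$, and $x_k$ converges to some $\bar x\in\mathcal L$. For large $k$
we have $t_k<1$, and the trial $t_k/\beta$ violates \eqref{eq:armijo}. The mean
value theorem gives a point $\xi_k$ between $x_k$ and
$x_k+(x_{k+1}-x_k)/\beta$ with $g(\xi_k)^\top s_k>-\alpha\Delta_k$. Therefore
\[
\bigl(g(\xi_k)-g(x_k)\bigr)^\top s_k>(1-\alpha)\Delta_k\ge(1-\alpha)c\|s_k\|,
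\]
and $\|g(\xi_k)-g(x_k)\|>(1-\alpha)c$. Since $\xi_k$ and $x_k$ both tend to
$\bar x$, this contradicts Assumption~\ref{a2}.
\end{proof}

\subsection{Local Convergence}

We now consider an infinite run near a nondegenerate minimizer. The
corresponding assumption in \cite{HL} also requires a Lipschitz Hessian.

\begin{assumption}[Nondegenerate minimizer]\label{a5}
$F$ is twice continuously differentiable near $x^\star$, with $g(x^\star)=0$ and
$A:=\nabla^2F(x^\star)\succ0$.
\end{assumption}

Put $e_k=x_k-x^\star$, which is nonzero because $g_k\neq0$. Following \cite{HL},
we describe the quality of the subspace by numbers $\gamma_k$ and
$\varepsilon_k$ satisfying
\begin{equation}\label{eq:errors}
\|Q_kg_k\|=\gamma_k\|g_k\|,\qquad \|Q_kH_kP_k\|\le\varepsilon_k\|H_k\| .
\end{equation}
Of the last two assumptions, the first is unchanged and the second replaces the
condition $\|S(x)\|=O(\|x-x^\star\|)$.

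\begin{assumption}[Vanishing subspace errors and damping]\label{a6}
$x_k\to x^\star$, and $\gamma_k$, $\varepsilon_k$, $\mu_k$ all tend to zero.
\end{assumption}

\begin{assumption}[Consistent Gauss--Newton matrix]\label{a7}
$S(x)\to0$ as $x\to x^\star$.
\end{assumption}

The following identity moves the reduced system to the full space. The matrix
$G_k$ is used only in the analysis and is never computed.

\begin{lemma}[Block-diagonal completion]\label{lem:G}
The matrix
\[
G_k:=P_kH_kP_k+Q_kH_kQ_k+W_kR_kW_k^\top
\]
satisfies
\begin{equation}\label{eq:G}
G_ks_k=-P_kg_k,\qquad
G_k-H_k=W_kR_kW_k^\top-Q_kH_kP_k-(Q_kH_kP_k)^\top .
\end{equation}
\end{lemma}

\begin{proof}
Since $Q_kW_k=0$ and $P_k=W_kW_k^\top$, we have $G_kW_k=W_kB_k$. Thus
$G_ks_k=W_kB_ky_k=-P_kg_k$. For the second identity, expand
$H_k=(P_k+Q_k)H_k(P_k+Q_k)$.
\end{proof}

The terms in $G_k-H_k$ are exactly those that Assumption~\ref{a6} sends to zero,
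so we can pass to the limit.

\begin{theorem}[Local linear and superlinear convergence]\label{thm:local}
Let Assumptions~\ref{a5}--\ref{a7} hold. Then $s_k=-e_k+o(\|e_k\|)$. In
particular, if $t_k=1$ for all large $k$, then:
\begin{enumerate}
\item for each $q\in(0,1)$, we have $\|e_{k+1}\|\le q\|e_k\|$ for all large $k$;
\item $\|e_{k+1}\|/\|e_k\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $H_k=\nabla^2F(x_k)-S_k\to A$. By \eqref{eq:G},
\[
\|G_k-H_k\|\le\mu_k\max\{\|H_k\|,\delta\}+2\varepsilon_k\|H_k\|\to0 .
\]
So $G_k\to A$, and hence $G_k^{-1}$ exists for large $k$ and tends to $A^{-1}$.
Differentiability of $g$ at $x^\star$ gives $g_k=Ae_k+o(\|e_k\|)$. Since
$\gamma_k\to0$, the vector $P_kg_k$ has the same expansion. Therefore
\[
s_k=-G_k^{-1}P_kg_k=-G_k^{-1}\bigl(Ae_k+o(\|e_k\|)\bigr)=-e_k+o(\|e_k\|).
\]
When $t_k=1$, this says that $e_{k+1}=e_k+s_k=o(\|e_k\|)$, which gives both
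conclusions.
\end{proof}

Theorem~2 of \cite{HL} also assumes Assumption~\ref{a4}, and is stated in terms
of
\begin{equation}\label{eq:theta}
\theta_k=C\bigl(\gamma_k+\varepsilon_k+\|R_k\|+\|S_k\|\bigr)
\end{equation}
with an unspecified constant $C$. Given eventual unit steps, it asserts
conclusion~1 for some $q<1$ if eventually $\theta_k\le\bar\theta<1$, and
conclusion~2 if $\theta_k\to0$. Theorem~\ref{thm:local} proves this statement
for every value of $C$. Both theorems of \cite{HL} are now established.

Assumptions~\ref{a5}--\ref{a7} already force $\theta_k\to0$. The criterion
$\theta_k\le\bar\theta<1$ is therefore of separate interest only when the errors
are allowed to persist. The same matrix $G_k$ handles this stronger reading and
supplies a value of $C$.

\begin{theorem}[Linear rate with persistent errors]\label{thm:rate}
Let Assumption~\ref{a5} hold. Suppose that $x_k\to x^\star$, that $t_k=1$ for
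all large $k$, and that $H_k\to H_\star\succ0$. (Under Assumption~\ref{a7}, the
last condition holds with $H_\star=A$.) Define $\theta_k$ by \eqref{eq:errors}
and \eqref{eq:theta} with
\[
C=\frac{\max\{1,\|A\|,\|H_\star\|\}}{\lambda_{\min}(H_\star)} .
\]
Then $\limsup_k\|e_{k+1}\|/\|e_k\|\le\limsup_k\theta_k$. In particular, if
eventually $\theta_k\le\bar\theta<q<1$, then eventually
$\|e_{k+1}\|\le q\|e_k\|$.
\end{theorem}

\begin{proof}
Let $\lambda_k=\lambda_{\min}(H_k)$. By its definition,
$G_k\succeq\lambda_kP_k+\lambda_kQ_k=\lambda_kI$. For any $v$, the vectors
$Q_kH_kP_kv$ and $P_kH_kQ_kv$ are orthogonal, and their norms are at most
$\varepsilon_k\|H_k\|\|P_kv\|$ and $\varepsilon_k\|H_k\|\|Q_kv\|$. So
\eqref{eq:G} gives $\|G_k-H_k\|\le\varepsilon_k\|H_k\|+\|R_k\|$. Next,
$g_k=Ae_k+o(\|e_k\|)$ and $H_k+S_k\to A$, so
\[
G_ke_{k+1}=G_ke_k-P_kg_k=(G_k-H_k-S_k)e_k+Q_kg_k+o(\|e_k\|).
\]
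Taking norms yields
\[
\lambda_k\frac{\|e_{k+1}\|}{\|e_k\|}
\le\varepsilon_k\|H_k\|+\|R_k\|+\|S_k\|+\gamma_k\bigl(\|A\|+o(1)\bigr)+o(1).
\]
Because $H_k\to H_\star\succ0$, the ratio $\|e_{k+1}\|/\|e_k\|$ is at most
$(1+o(1))\theta_k+o(1)$.
\end{proof}

\begin{remark}
For $\alpha<1/2$, the unit-step hypothesis of Theorem~\ref{thm:local} holds
automatically, as it does for quasi-Newton methods \cite[Section~3.3]{NW}.
Indeed, the expansion $s_k=-e_k+o(\|e_k\|)$ does not depend on $t_k$, and
Taylor's formula at $x^\star$ gives
\[
F(x_k+s_k)-F(x_k)+\alpha\Delta_k
=\bigl(\alpha-\tfrac12\bigr)e_k^\top Ae_k+o(\|e_k\|^2),
\]
which is negative for large $k$. This covers the value $\alpha=10^{-3}$ used in
the experiments of \cite{HL}.
\end{remark}

\section{Discussion}

The local theory of HSLM comes down to two facts: $G_ks_k=-P_kg_k$, and
$G_k\to\nabla^2F(x^\star)$. A residual analysis produces error terms
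proportional to $\|s_k\|$, which must be converted first to $\|g_k\|$ and then
to $\|e_k\|$. Solving the completed system expresses the step in terms of $e_k$
at once. This is why the step bound, the residual decomposition and the error
recursion all disappear, and Assumption~\ref{a4} with them. In the global proof,
convergence of the iterates under the contradiction hypothesis lets continuity
at a single point do the work of the Lipschitz estimates.

The spectral form of the damping is not essential. The same proofs apply to any
symmetric positive definite $R_k$, with $\|R_k\|\to0$ in place of $\mu_k\to0$.
They therefore also cover subspace LM with isotropic damping.

As in \cite{HL}, Assumptions~\ref{a4} and~\ref{a6} are hypotheses on the run. A
fixed adequacy threshold only enforces $\gamma_k\le\sqrt{1-\eta_{\min}}$, and
the monitor does not test $\varepsilon_k$. Theorem~\ref{thm:rate} gives
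tolerances on these quantities that suffice for a prescribed linear rate.

\end{document}
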